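# Strict saddles far from the ground truth: A short proof by summing the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized matrix sensing can have spurious solutions when the restricted isometry constant is large. Ma, Chen, Lavaei and Sojoudi showed that critical points sufficiently far from the ground truth are nevertheless strict saddles, with an explicit bound on their negative curvature. We prove this theorem in one chain of inequalities, by summing the Hessian over directions read off from the ground truth. The proof uses a single scalar consequence of criticality and gives twice the stated curvature. The same sum handles high-order losses. For those losses, we show that the published eigenvalue bound has an incorrect constant, and we prove it with the best possible one.

## 1 INTRODUCTION

Local search on a non-convex function can stop at a spurious solution, meaning a second-order critical point that is not a global minimum. When such points cannot be excluded, one would like to know how far from the true solution they can lie. We consider this question for matrix sensing in Burer–Monteiro form:

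$$
\min_{X\in\mathbb R^{n\times r}} f(X):=\tfrac12\|\mathcal A(XX^\top-M^*)\|^2. \tag{1}
$$

Here $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$, and the ground truth $M^*\succeq0$ has rank $r^*$ with $1\le r^*\le r$. The usual assumption on $\mathcal A$ is the restricted isometry property.

**Definition 1 (RIP).** The map $\mathcal A$ satisfies RIP$_p$ with constant $\delta\in[0,1)$ if

$$
(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2
$$

for every symmetric $M$ of rank at most $p$.

Ma et al. (2024) impose these inequalities on non-symmetric matrices as well, so their assumption implies ours. Earlier work falls into two regimes.

### 1.1 When the RIP constant is below 1/2

Bhojanapalli et al. (2016) and Ge et al. (2017) excluded spurious solutions for small $\delta$. For $r=r^*$, the sharp threshold is $1/2$, as shown by Zhang et al. (2019) in rank one and by Zhang (2021) in general. McRae and Zhang (2026) give sharp thresholds for the regularized problem.

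### 1.2 When the RIP constant is 1/2 or more

Spurious solutions can now exist. Two lines of work restrict where they lie.

**Certificates from rank deficiency.** For a convex loss, a rank-deficient second-order critical point is globally optimal (Burer and Monteiro, 2005; Journée et al., 2010). Zhang et al. (2023, Proposition 10) make this quantitative. They bound suboptimality in terms of the gradient, the least Hessian eigenvalue and $\sigma_r(X)^2$.

**Negative curvature far from $M^*$.** The central result of Ma et al. (2024), their Theorem 1, shows for every $\delta<1$ that sufficiently distant critical points are strict saddles. Their escape direction is $uq^\top$, where $u$ is a bottom eigenvector of the gradient in matrix space and $q$ is a least right singular vector of $X$. This construction also underlies the lifting results of Ma et al. (2023) and Shen et al. (2026).

The eigenvector argument is the simplest earlier proof of the theorem that we know. We ask: *can the negative curvature be obtained without studying the spectrum of the gradient?*

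### 1.3 Main Contributions

1. We give a shorter proof of Theorem 1 of Ma et al. (2024), at full strength and with twice the curvature (Theorem 1).
2. We apply the same argument to their high-order extension, their Theorem 4. Its eigenvalue bound is false as printed for every even order $l\ge4$ (Section 4). We prove it with the optimal constant (Theorem 2).
3. We show that their printed high-order criterion still detects strict saddles among non-optimal critical points when $m\ge8$ (Proposition 1).

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the vector $\ell_p$ norm and $\|\cdot\|_F$ for the Frobenius norm. The least eigenvalue $\lambda_{\min}(\nabla^2f(X))$ is the minimum of $\nabla^2f(X)[U,U]$ over $\|U\|_F=1$. A critical point is a strict saddle if this number is negative. For the point $X$ under discussion, set

$$
e=\mathcal A(XX^\top-M^*),\qquad D=\|XX^\top-M^*\|_F,
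$$

$$
\sigma=\sigma_r(X)=\min_{\|q\|=1}\|Xq\|,\qquad t=\operatorname{tr}(M^*)>0.
$$

## 2 STRICT SADDLES FAR FROM THE GROUND TRUTH

We first record the derivatives of $f$.

**Lemma 1.** For all $X,U\in\mathbb R^{n\times r}$,

$$
\langle\nabla f(X),U\rangle=\langle e,\mathcal A(UX^\top+XU^\top)\rangle, \tag{2}
$$

$$
\nabla^2f(X)[U,U]=\|\mathcal A(UX^\top+XU^\top)\|^2+2\langle e,\mathcal A(UU^\top)\rangle. \tag{3}
$$

The second term of (3) is linear in $UU^\top$. At a critical point, its sum over any directions with $\sum_jU_jU_j^\top=M^*$ is exactly $-2\|e\|^2$. Among such families we can choose one whose rows all point along a least right singular vector of $X$, which keeps the first term small. This gives the theorem below, proved in Appendix A.2.

**Theorem 1.** Let $\mathcal A$ satisfy RIP$_{r+r^*}$ with constant $\delta\in[0,1)$, and let $X$ be a first-order critical point of (1). Then

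$$
\lambda_{\min}(\nabla^2f(X))\le2\beta,\qquad\text{where}\quad
\beta:=2(1+\delta)\sigma^2-\frac{(1-\delta)D^2}{t}. \tag{4}
$$

In particular, if

$$
\|XX^\top-M^*\|_F^2>2\,\frac{1+\delta}{1-\delta}\operatorname{tr}(M^*)\,\sigma_r(X)^2, \tag{5}
$$

then $X$ is a strict saddle, so it is not second-order critical, and its Hessian has an eigenvalue at most $2\beta<\beta<0$.

Theorem 1 of Ma et al. (2024) has the same hypothesis (5) and gives an eigenvalue at most $\beta$. Its proof studies the gradient matrix $G=\sum_ie_iA_i$, taken to be symmetric, in four steps:

1. It bounds $\langle G,M^*\rangle$ by restricted strong convexity.
2. It deduces a bound on $\lambda_{\min}(G)$ from a trace inequality.
3. It shows that a corresponding eigenvector is orthogonal to the columns of $X$.
4. It uses this orthogonality to cancel a cross term in the Hessian estimate.

Step 1 loses a factor of two, and steps 3 and 4 save a factor of two. With the exact value $-2\|e\|^2$, all three steps can be dropped. No eigenvector is then needed, and step 2 becomes a sum. Criticality enters only through the scalar equation $\langle\nabla f(X),X\rangle=0$.

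The ingredients have precedents. Bhojanapalli et al. (2016) sum the Hessian over rank-one pieces of an aligned factor error. Sun et al. (2018) and McRae (2025) use test directions built from the ground truth in phase retrieval. The least singular vector comes from the work in Section 1.2, and the residual identity is standard (see Ge et al., 2017). Our contribution is the observation that these suffice for the full theorem.

## 3 HIGHER-ORDER LOSS FUNCTIONS

For even $l\ge2$ and $\lambda\ge0$, consider

$$
f_\lambda^l(X):=\tfrac12\|e\|^2+\tfrac{\lambda}{l}\|e\|_l^l.
$$

To compare constants, define

$$
\beta_l(c):=\beta+2\lambda D^{l-2}\left[(l-1)(1+\delta)^{l/2}\sigma^2-c\,\frac{(1-\delta)^{l/2}D^2}{t}\right].
$$

After clearing denominators, the distance criterion in Theorem 4 of Ma et al. (2024) reads

$$
\beta_l(C(l))\le0,\qquad C(l):=m^{1-l/2}\left(\frac{2^l-1}{l}-1\right). \tag{6}
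$$

That theorem asserts that a critical point satisfying (6) is a strict saddle with a Hessian eigenvalue at most $\beta_l(C(l))$.

Two corrections are necessary. First, one must assume $D>0$, because a global minimizer with $r>r^*$ has $D=\sigma=0$ and satisfies (6). Second, Section 4 shows that the constant in the eigenvalue bound cannot exceed $m^{1-l/2}$. With these corrections the statement holds.

**Theorem 2.** Let $\mathcal A$ satisfy RIP$_{r+r^*}$ with constant $\delta\in[0,1)$, and let $X$ be a first-order critical point of $f_\lambda^l$ with $D>0$. Then

$$
\lambda_{\min}(\nabla^2f_\lambda^l(X))\le\beta_l(m^{1-l/2})-\frac{(1-\delta)D^2}{t}. \tag{7}
$$

In particular, $X$ is a strict saddle whenever $\beta_l(m^{1-l/2})\le0$.

Since $C(2)=1/2$, this contains the printed statement for $l=2$ and $D>0$. For larger $l$, the printed saddle criterion can be recovered separately.

**Proposition 1.** In the setting of Theorem 2, suppose that $l\ge4$, $m\ge8$ and (6) holds. Then

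$$
\lambda_{\min}(\nabla^2f_\lambda^l(X))\le-(1-\delta)D^2/t<0.
$$

Under the RIP definition of Ma et al. (2024), the condition $m\ge8$ is automatic for $n\ge3$. Indeed, every two-dimensional space of real $3\times3$ matrices contains a nonzero singular matrix, because the determinant is odd. The kernel of $\mathcal A$ on a $3\times3$ block therefore has dimension at most one. We make no claim about criterion (6) when $l\ge4$ and $m\le7$.

## 4 AN EXACT EXAMPLE

Fix any $n$, $r$ and $m\ge n^2$. Let $M^*=uu^\top$ with $\|u\|=1$, and choose a linear isometry $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ with $\mathcal A(M^*)=m^{-1/2}(1,\dots,1)$. Then $\delta=0$, and $X=0$ is critical with $\sigma=0$ and $D=t=1$. Formula (9) in Appendix A.1 gives

$$
\nabla^2f_\lambda^l(0)[U,U]=-2(1+\lambda m^{1-l/2})\|U^\top u\|^2.
$$

Consequently,

$$
\lambda_{\min}(\nabla^2f_\lambda^l(0))=-2-2\lambda m^{1-l/2},\qquad \beta_l(c)=-1-2\lambda c.
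$$

Thus (7) is an equality. For every $c>m^{1-l/2}$, we have $\beta_l(c)<0$, yet the bound $\lambda_{\min}\le\beta_l(c)$ fails for large $\lambda$. This applies to $c=C(l)$ for every even $l\ge4$.

The smallest case is $n=r=m=1$ and $l=4$, with objective $\frac12(x^2-1)^2+\frac\lambda4(x^2-1)^4$:

| $\lambda$ | Second derivative at $0$ | Upper bound (7) | Printed upper bound |
|---|---|---|---|
| $0$ | $-2$ | $-2$ | $-1$ |
| $0.5$ | $-3$ | $-3$ | $-3.75$ (false) |
| $5$ | $-12$ | $-12$ | $-28.5$ (false) |

The printed theorem writes $\nabla^2f$, while its proof concerns $\nabla^2f_\lambda^l$. The example refutes both readings, since $\lambda_{\min}(\nabla^2f(0))=-2$. The error arises in a Taylor expansion in that proof, where the term of order $p$ is missing the sign $(-1)^p$.

## 5 CONCLUSION

Negative curvature far from the ground truth follows from summing the Hessian over a rank-one decomposition of $M^*$. This proves the main theorem of Ma et al. (2024) with a stronger bound. With one added projection, the same sum gives the optimal constant in its high-order extension.

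## A Appendix

### A.1 Optimality Conditions

**Proof of Lemma 1.** The residual at $X+sU$ is

$$
e+s\,\mathcal A(UX^\top+XU^\top)+s^2\mathcal A(UU^\top).
$$

Differentiate half its squared norm once and twice at $s=0$. ∎

For the high-order loss, put $g_i=e_i+\lambda e_i^{l-1}$ and $v=\mathcal A(UX^\top+XU^\top)$. The same differentiation gives

$$
\langle\nabla f_\lambda^l(X),U\rangle=\langle g,v\rangle, \tag{8}
$$

$$
\nabla^2f_\lambda^l(X)[U,U]=\sum_i\bigl(1+\lambda(l-1)e_i^{l-2}\bigr)v_i^2+2\langle g,\mathcal A(UU^\top)\rangle. \tag{9}
$$

### A.2 Proofs in Section 2

**Proof of Theorem 1.** Taking $U=X$ in (2) gives $\langle e,\mathcal A(XX^\top)\rangle=0$, so $\langle e,\mathcal A(M^*)\rangle=-\|e\|^2$.

Write $M^*=\sum_jz_jz_j^\top$, choose a unit vector $q$ with $\|Xq\|=\sigma$, and set $U_j=z_jq^\top$. Then $\sum_jU_jU_j^\top=M^*$ and $\sum_j\|U_j\|_F^2=\sum_j\|z_j\|^2=t$. The symmetric matrix

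$$
U_jX^\top+XU_j^\top=z_j(Xq)^\top+(Xq)z_j^\top
$$

has rank at most $2\le r+r^*$ and Frobenius norm at most $2\sigma\|z_j\|$. By (3) and RIP,

$$
\begin{aligned}
t\,\lambda_{\min}(\nabla^2f(X))
&\le\sum_j\nabla^2f(X)[U_j,U_j]\\
&=\sum_j\|\mathcal A(U_jX^\top+XU_j^\top)\|^2-2\|e\|^2\\
&\le4(1+\delta)\sigma^2t-2(1-\delta)D^2=2\beta t.
\end{aligned}
$$

This is (4), and condition (5) says exactly that $\beta<0$. ∎

### A.3 Proofs in Section 3

**Proof of Theorem 2.** Let $G=\frac12\sum_ig_i(A_i+A_i^\top)$. By (8), criticality means $GX=0$. Take $z_j$ and $q$ as above, let $y_j$ be the component of $z_j$ orthogonal to $Xq$, and set $U_j=y_jq^\top$. Since $G$ is symmetric and $GX=0$,

$$
\sum_j\langle g,\mathcal A(U_jU_j^\top)\rangle=\sum_jz_j^\top Gz_j=\langle G,M^*-XX^\top\rangle=-\langle g,e\rangle.
$$

By orthogonality, $\|U_jX^\top+XU_j^\top\|_F^2=2\sigma^2\|y_j\|^2$. Put $t'=\sum_j\|y_j\|^2\le t$ and $K=1+\lambda(l-1)\|e\|_\infty^{l-2}$. Summing (9) and applying RIP gives

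$$
t'\,\lambda_{\min}(\nabla^2f_\lambda^l(X))\le2(1+\delta)\sigma^2Kt'-2\langle g,e\rangle.
$$

As $D>0$, RIP gives $\langle g,e\rangle=\|e\|^2+\lambda\|e\|_l^l>0$, and the last inequality forces $t'>0$. Dividing by $t'$ and using $t'\le t$, we obtain

$$
\lambda_{\min}(\nabla^2f_\lambda^l(X))\le2(1+\delta)\sigma^2K-\frac2t\bigl(\|e\|^2+\lambda\|e\|_l^l\bigr). \tag{10}
$$

To get (7), substitute $\|e\|_\infty\le\|e\|$, the power-mean inequality $\|e\|_l^l\ge m^{1-l/2}\|e\|^l$, and the RIP bounds $(1-\delta)D^2\le\|e\|^2\le(1+\delta)D^2$. ∎

**Proof of Proposition 1.** Write $C=C(l)$. We first check that $C\le m^{2/l-1}$, which is equivalent to

$$
\frac{2^l-1}{l}-1\le m^{(l-2)^2/(2l)}.
$$

For $l=4$, this follows from $11/4<\sqrt8$. For $l\ge6$, the left side is at most $2^{l-2}\le8^{(l-2)^2/(2l)}$. Hence $C\le1$, and the power-mean inequality gives $C\|e\|^2\le\|e\|_l^2$.

Put $\rho=(1+\delta)t\sigma^2/\|e\|^2$. Condition (6) and RIP imply

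$$
\rho\bigl(1+(l-1)s\bigr)\le\tfrac12+Cs \tag{11}
$$

at $s=\lambda\|e\|^{l-2}$. Since $C\le1\le(l-1)/2$, this gives $\rho\le1/2$, so (11) also holds at $s=0$. Both sides are affine in $s$, so it holds at the intermediate value $s=\lambda\|e\|_\infty^{l-2}$. Multiplying by $\|e\|^2$ and using $\|e\|_\infty\le\|e\|_l$ yields

$$
(1+\delta)t\sigma^2K\le\tfrac12\|e\|^2+\lambda C\|e\|^2\|e\|_\infty^{l-2}\le\tfrac12\|e\|^2+\lambda\|e\|_l^l.
$$

By (10), the least Hessian eigenvalue is at most $-\|e\|^2/t\le-(1-\delta)D^2/t$. ∎
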